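\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\T}{\top}
\newcommand{\cmk}[2]{\operatorname{cm}_{#2}\left(#1\right)}
\newcommand{\itv}[2]{[\![#1,#2]\!]}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\mathbf{a}}
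\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Vm}{\mathbf{V}}

\begin{document}

\title{Increasing the resilience of positive $k$-spanning sets\\
with and without cosine measure guarantees}
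\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive $k$-spanning set of $\R^n$ remains a positive spanning set when any
$k-1$ of its elements are lost, and its quality is expressed by its $k$-cosine
measure. In this paper, we ask how many vectors must be added to a given
positive $k$-spanning set to make it positively $(k+1)$-spanning. We first show
that two vectors always suffice, with a guarantee on the $(k+1)$-cosine measure
that is exponentially small in $n$. We then show that $2k$ vectors suffice to
lose only a factor polynomial in $n$, for fixed $k$. Our main result is that a
number of vectors proportional to $k$ is needed for such a guarantee. For fixed
$k\ge 4a$ and all large $n$, we build a positive $k$-basis whose $k$-cosine
measure is at least inverse polynomial in $n$, but for which any $a$ added
vectors yield a $(k+1)$-cosine measure of at most
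$\exp(-c\,n^{1-(4a-3)/(k-1)})$. The worst-case cost of one more level of
resilience is thus two vectors without a guarantee, and between $k/4$ and $2k$
vectors with a polynomial one.
\end{abstract}

\paragraph{2020 Mathematics Subject Classification}
15A03; 39B82; 52B35; 90C56.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A positive spanning set, or PSS, is a family of vectors whose nonnegative
combinations fill the space~\cite{Davis1954}. Direct-search methods poll the
objective function along the elements of such a family, and their analysis
depends on its cosine measure~\cite{Dzahini2025,Kolda2003}. When some
evaluations may fail, one is led to positive $k$-spanning sets, or P$k$SSs,
which tolerate the loss of any $k-1$ elements. Marcus studied these families
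as Gale diagrams of polytopes~\cite{Marcus1981,Marcus1984}.

Hare, Jarry-Bolduc, Kerleau and Royer~\cite{HJKR2024} made this notion
quantitative by introducing the $k$-cosine measure. They obtained P$k$SSs with
a guarantee on this measure by taking $k$ rotated copies of an orthogonally
structured positive basis, or OSPB. In their construction, each new level of
resilience costs an entire positive basis, hence at least $n+1$ vectors. On
the other hand, the smallest P$k$SSs of $\R^n$ have $2k+n-1$
elements~\cite{Gale1956,Marcus1984}, a number that grows by only two per level.
This gap suggests the following question. \emph{Given a P$k$SS, how many
vectors must be added to gain one level of resilience, and how many are needed
if a guarantee on the cosine measure is to be kept?}

We are not aware of earlier work on this question, but two lines of research
are close to it. Padrol's Gale sewing construction~\cite[Section 4]{Padrol2013}
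adds two elements to the dual of a neighborly oriented matroid and produces
another such dual. This covers the qualitative part of the question for
P$k$SSs of minimum size, without any metric estimate. Meanwhile, Bangachev,
Bresler, Kogan and Polyanskiy~\cite{Bangachev2026} studied the margin with which
all $k$-subsets of a point configuration can be separated from the other
points, a problem related to P$k$SSs through Gale duality. In their setting the
whole configuration is chosen freely and, for fixed $k$, the best margin is at
least inverse polynomial in the number of points. We will see that extending a
prescribed family can be far more costly.

In this paper, we answer the first part of the question exactly, and the second
part up to a constant factor. We show that two vectors suffice for every
P$k$SS, with an explicit but exponentially small bound on the resulting
$(k+1)$-cosine measure. We also show that $2k$ vectors suffice to lose a factor
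of at most $(4n)^{4k+1}$. Our main result, Theorem~\ref{thm:main}, states that
for fixed $k\ge4$ and at most $k/4$ added vectors, the loss can be exponential
in a power of $n$, however these vectors are chosen. For two added vectors and
$k\ge8$, this power is $1-5/(k-1)$. The proof relates the problem to the
stability of Fr\'echet's characterization of quadratic polynomials by their
third differences.

The paper proceeds as follows. Section~\ref{sec:back} collects the definitions
and the known facts that we need. Section~\ref{sec:upper} describes the
constructions with two and $2k$ vectors. Section~\ref{sec:lower} builds the
positive $k$-bases that are hard to extend and proves the main result.
Section~\ref{sec:conc} discusses what remains open.

\paragraph{Notations}
We work in $\R^n$ with $n\ge2$, or in a Euclidean space identified with it.
Vectors and matrices are written in bold, finite families in calligraphic
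letters and subspaces in blackboard bold. Families may have repeated elements,
and unions are taken with multiplicity. We write $\|\cdot\|$ for the Euclidean
norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_1$,
$\|\cdot\|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms. Coordinate vectors
are denoted by $\ve_i$, and $\itv{i}{j}$ is the set of integers from $i$ to
$j$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background on positive \texorpdfstring{$k$}{k}-spanning sets}
\label{sec:back}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section fixes the terminology, for which we follow~\cite{HJKR2024}.
Section~\ref{subsec:pkss} deals with the positive $k$-spanning property, and
Section~\ref{subsec:cmk} with its quantitative version.

\subsection{Positive \texorpdfstring{$k$}{k}-spanning sets and positive
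\texorpdfstring{$k$}{k}-bases}
\label{subsec:pkss}

Among the equivalent descriptions given in~\cite[Section 4.1]{HJKR2024}, the
one based on dot products is the most convenient for us.

\begin{definition}[Positive $k$-spanning set and positive $k$-basis]
\label{def:pkss}
A finite family $\D$ of nonzero vectors in $\R^n$ is a \emph{positive
$k$-spanning set} if every nonzero $\vu\in\R^n$ has a positive dot product with
at least $k$ elements of $\D$. It is a \emph{positive $k$-basis} if, in
addition, for every $\vd\in\D$ some vector has a positive dot product with
exactly $k$ elements of $\D$, one of them being $\vd$.
\end{definition}

The second condition says that no element can be removed. For $k=1$, one
recovers PSSs and positive bases. An OSPB is a union of positive bases of
pairwise orthogonal subspaces $\LL_1,\dots,\LL_s$ with sum $\R^n$, where the
basis of $\LL_i$ has $\dim(\LL_i)+1$ elements.

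\begin{lemma}[{\cite[Corollary 5]{Marcus1984}}]
\label{lem:minsize}
The minimum size of a P$k$SS of a space of dimension $\ell\ge1$ is
$2k+\ell-1$.
\end{lemma}

\subsection{The \texorpdfstring{$k$}{k}-cosine measure and upgrades}
\label{subsec:cmk}

\begin{definition}[$k$-cosine measure~\cite{HJKR2024}]
Let $\D$ be a finite family of at least $k$ nonzero vectors in $\R^n$. Its
\emph{$k$-cosine measure} is
\[
  \cmk{\D}{k}=\min_{\|\vu\|=1}\ \max_{\substack{\cS\subset\D\\|\cS|=k}}\
  \min_{\vd\in\cS}\frac{\vu^\T\vd}{\|\vd\|}.
\]
\end{definition}

Thus $\cmk{\D}{k}\ge\kappa$ means that every unit vector has cosine at least
$\kappa$ with at least $k$ elements of $\D$. The family $\D$ is a P$k$SS if and
only if $\cmk{\D}{k}>0$~\cite[Section 4.2]{HJKR2024}. We can now state our
question precisely.

\begin{definition}[Upgrade and polynomial upgrade number]
\label{def:upgrade}
An \emph{upgrade} of a P$k$SS $\D$ is a family $\A$ of nonzero vectors such that
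$\D\cup\A$ is positively $(k+1)$-spanning. The \emph{polynomial upgrade number}
$\alpha(k)$ is the least integer $a$ for which there is a constant $C$ such
that, for all $n\ge2$, every P$k$SS $\D$ of $\R^n$ has an upgrade $\A$ with
\[
  |\A|\le a\quad\text{and}\quad
  \cmk{\D\cup\A}{k+1}\ge\left(\frac{\cmk{\D}{k}}{n}\right)^{C}.
\]
\end{definition}

Any PSS $\A$ is an upgrade, with
$\cmk{\D\cup\A}{k+1}\ge\min\{\cmk{\D}{k},\cmk{\A}{1}\}$. This is the principle
behind the constructions of~\cite{HJKR2024}. Since it uses more than $n$
vectors, it does not show that $\alpha(k)$ is finite.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upgrading a positive \texorpdfstring{$k$}{k}-spanning set with few
vectors}
\label{sec:upper}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section, we give two upgrades whose sizes do not depend on the
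dimension. Both proofs start from the same observation. Let $\D$ consist of
unit vectors and let $0<\eps\le\kappa=\cmk{\D}{k}$. Call a unit vector $\vu$
\emph{$\eps$-tight} if at most $k$ elements of $\D$ satisfy
$\vu^\T\vd\ge\eps$. To prove that $\cmk{\D\cup\A}{k+1}\ge\eps$, it suffices to
show that every $\eps$-tight vector has cosine at least $\eps$ with some
element of $\A$.

\subsection{An upgrade with two vectors}

Our first construction is an explicit form of the double lexicographic
extension used by Padrol~\cite[Section 4]{Padrol2013}. The analysis requires
neither general position nor minimum size.

\begin{theorem}
\label{thm:two}
Let $\D$ be a P$k$SS of $\R^n$ and $\kappa=\cmk{\D}{k}$. There exist nonzero
vectors $\vp,\vq$ such that
\[
  \cmk{\D\cup\{\vp,\vq\}}{k+1}\ge\left(\frac{\kappa}{21}\right)^{n+1}.
\]
\end{theorem}

\begin{proof}
Normalize the elements of $\D$, and choose $\vd_1,\dots,\vd_n\in\D$ whose
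determinant has the largest absolute value. Set $s=\kappa/7$, $t=s/3$,
$\eps=t^{n+1}$ and
\[
  \vp=\sum_{i=1}^n s^i\vd_i,\qquad \vq=-\sum_{i=1}^n t^i\vd_i .
\]
Both vectors are nonzero and have norm at most $1$.

Let $\vu$ be $\eps$-tight and $x_i=\vu^\T\vd_i$. By Cramer's rule, every element
of $\D$ has coordinates in $[-1,1]$ in the chosen basis, so that
$\sum_i|x_i|\ge\kappa$. Moreover, $k$ elements of $\D$ satisfy
$\vu^\T\vd\ge\kappa$, hence all the others satisfy $\vu^\T\vd<\eps$. Each $x_i$
therefore lies in $[-1,\eps)\cup[\kappa,1]$.

Let $j$ be the first index with $x_j\ge\kappa$, or $j=n+1$ if there is none. With
$\lambda=2\cdot3^{j-1}$, we have
\[
  \vu^\T\vp+\lambda\,\vu^\T\vq=\sum_{i=1}^n c_ix_i,
  \qquad c_i=s^i-\lambda t^i=s^i\left(1-2\cdot3^{j-1-i}\right).
\]
Here $c_i\le-s^i$ for $i<j$, $c_j=s^j/3$, and $0<c_i<s^i$ for $i>j$. In
addition, $\sum_{i<j}|c_i|\le\lambda\sum_{i\ge1}t^i\le\lambda/20$. If $j\le n$,
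then $\sum_{i>j}s^i\le\kappa s^j/6$ gives
\[
  \sum_i c_ix_i\ge-\frac{\lambda\eps}{20}+\frac{\kappa s^j}{3}
  -\frac{\kappa s^j}{6}.
\]
If $j=n+1$, then $-x_i\ge|x_i|-2\eps$ for all $i$, so that
$\sum_ic_ix_i\ge\kappa s^n-\lambda\eps/10$. In both cases the sum is at least
$\kappa s^n/6-\lambda\eps/10$. Since $1+\lambda\le3^{n+1}$ and
$\kappa t^n=21\eps$, we conclude that
\[
  \max\{\vu^\T\vp,\vu^\T\vq\}\ge\frac{\kappa t^n}{18}-\frac{\eps}{10}\ge\eps.
  \qedhere
\]
\end{proof}

By Lemma~\ref{lem:minsize}, a P$k$SS of minimum size has no upgrade with one
vector, so two is the exact worst-case number for all $n$ and $k$. For OSPBs,
repeating the construction is also optimal.

\begin{corollary}
\label{cor:ospb}
The least number of vectors whose addition turns a given OSPB into a P$k$SS is
$2(k-1)$.
\end{corollary}

\begin{proof}
Applying Theorem~\ref{thm:two} $k-1$ times gives the upper bound. Conversely,
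the nonzero orthogonal projections of a P$k$SS on the first subspace $\LL_1$ of
the OSPB form a P$k$SS of $\LL_1$. By Lemma~\ref{lem:minsize} there are at least
$2k+\dim(\LL_1)-1$ of them, and only $\dim(\LL_1)+1$ come from the OSPB.
\end{proof}

\subsection{An upgrade with a polynomial guarantee}

We now replace the geometric weights of Theorem~\ref{thm:two} by polynomial
ones. The proof uses the squared polynomials that certify the neighborliness of
cyclic polytopes~\cite{Gale1963}.

\begin{theorem}
\label{thm:poly}
Let $\D$ be a P$k$SS of $\R^n$ and $\kappa=\cmk{\D}{k}$. There exists a family
$\A$ of at most $2k$ nonzero vectors such that
\[
  \cmk{\D\cup\A}{k+1}\ge\frac{\kappa}{(4n)^{4k+1}}.
\]
\end{theorem}

\begin{proof}
Let $\eps$ denote the right-hand side, and normalize the elements of $\D$. Since
$\cmk{\D}{1}\ge\kappa$, the convex hull of $\D$ contains the $2n$ points
$\pm\kappa\ve_j$. Write each of them as a convex combination of at most $n+1$
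elements of $\D$, and average these $2n$ combinations. This yields elements
$\vd_1,\dots,\vd_m$ of $\D$, with $m\le2n(n+1)\le3n^2$, and positive weights
$\lambda_i$ with sum $1$, such that
\begin{equation}
\label{eq:weights}
  \sum_i\lambda_i\vd_i=\zero\qquad\text{and}\qquad
  \sum_i\lambda_i|\vu^\T\vd_i|\ge\frac{\kappa}{n}\|\vu\|_1
  \quad\text{for all }\vu\in\R^n.
\end{equation}
Let $t_i=i/m$ and $\vb_l=\sum_i\lambda_it_i^l\vd_i$ for $l\in\itv{1}{2k}$. Put
$\vc_l=\vb_l$ for $l<2k$ and $\vc_{2k}=-\sum_{l<2k}\vb_l$. We let $\A$ consist
of the nonzero vectors among
\[
  \va_l=-\vb_{2k}+(2k-1)4^k\,\vc_l,\qquad l\in\itv{1}{2k}.
\]
Their norms are at most $R-1$, where $R=4k^24^k$.

Let $\vu$ be $\eps$-tight, $x_i=\lambda_i\vu^\T\vd_i$ and
$\cS=\{i:\vu^\T\vd_i\ge\eps\}$, so that $|\cS|\le k$. The polynomial
\[
  \varphi(t)=t^{2(k-|\cS|)}\prod_{i\in\cS}(t-t_i)^2
\]
vanishes at $t_i$ for $i\in\cS$, and $m^{-2k}\le\varphi(t_i)\le1$ otherwise.
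By~\eqref{eq:weights}, the negative $x_i$ add up to at most $-\kappa/(2n)$. The
positive $x_i$ with $i\notin\cS$ add up to at most $\eps$. Therefore
\[
  -\sum_ix_i\varphi(t_i)\ge\frac{\kappa}{2nm^{2k}}-\eps\ge(R-1)\eps,
\]
where we used $m\le3n^2$ and $4^{4k+1}\ge8k^236^k$.

Let $\mu=\max_{l<2k}|\vu^\T\vb_l|$. The $2k$ numbers $\vu^\T\vc_l$ have sum zero,
so the largest of them is at least $\mu/(2k-1)$. The polynomial $\varphi$ is
monic of degree $2k$, and the absolute values of its coefficients add up to at
most $4^k$. As $\sum_ix_i=0$, it follows that
\[
  \max_l\vu^\T\va_l\ge-\vu^\T\vb_{2k}+4^k\mu\ge-\sum_ix_i\varphi(t_i)
  \ge(R-1)\eps .
\]
Hence $\vu$ has cosine at least $\eps$ with an element of $\A$.
\end{proof}

By Theorem~\ref{thm:two}, $2k$ vectors are enough to make any PSS positively
$(k+1)$-spanning. It may thus seem wasteful to spend as many on a family that
lacks a single level. The next section shows that, up to a constant factor,
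this cannot be avoided.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Positive \texorpdfstring{$k$}{k}-bases that are hard to upgrade}
\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section is devoted to the following result.

\begin{theorem}
\label{thm:main}
Let $a\ge1$ and $k\ge4a$ be integers, and let $\gamma=1-\frac{4a-3}{k-1}$. There
exist positive constants $c$, $C$ and $n_0$, depending only on $k$, with the
following property. For every $n\ge n_0$, there is a positive $k$-basis $\D$ of
$\R^n$ with $|\D|\le2n$ and $\cmk{\D}{k}\ge n^{-C}$, such that every family $\A$
of at most $a$ nonzero vectors satisfies
\[
  \cmk{\D\cup\A}{k+1}\le\exp\left(-c\,n^{\gamma}\right).
\]
\end{theorem}

The family $\D$, defined in Section~\ref{subsec:constr}, is indexed by a grid.
Added vectors then correspond to functions on this grid, taken modulo
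(perturbed) quadratic polynomials. If these functions have large third
differences at many points, we find a vector that is orthogonal to all of them
and makes an acute angle with only $k$ elements of $\D$. Otherwise, some
combination of the functions gets closer to a quadratic polynomial once a few
points are discarded. The latter alternative can be repeated on the order of
$n^\gamma$ times, which forces the decay. Section~\ref{subsec:tech} provides one
technical result for each alternative, and Section~\ref{subsec:proof} combines
them.

From now on, $k\ge4$ is fixed and $r=k-1$. The letter $C$ denotes positive
constants that depend only on $k$ and may change from line to line.

\subsection{A family built from quadratic forms}
\label{subsec:constr}

For a large integer $N$, consider the grid $\Gamma=\itv{0}{N}^r$, which has
$m=(N+1)^r$ points. For $\vz\in\Gamma$, let $\vy_\vz=(1,\vz/N)\in\R^k$. We move
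these vectors slightly to put them in general position. Number the points of
$\Gamma$ from $1$ to $m$ and, if $\vz$ has number $j$, set
\[
  \ty_\vz=\vy_\vz+\delta\,(1,j,\dots,j^{k-1}),\qquad\delta=N^{-E}.
\]
If the integer $E=E(k)$ is large enough, then
\begin{equation}
\label{eq:perturb}
  \|\ty_\vz-\vy_\vz\|\le N^{-3}\quad\text{and}\quad
  |\det(\ty_{\vz_1},\dots,\ty_{\vz_k})|\ge\delta^k
  \quad\text{for all distinct }\vz_1,\dots,\vz_k.
\end{equation}
Indeed, the determinant is a polynomial in $\delta$ whose leading coefficient is
a nonzero Vandermonde determinant. Its coefficients lie in $N^{-k}\Z$ and are
bounded by $N^C$. For large $E$ its lowest nonzero term dominates the others, so
its value is nonzero. This value is an integer multiple of $\delta^k$, because
all entries are integer multiples of $\delta$.

We now define
\[
  \Phi(\vx)=\sum_{\vz\in\Gamma}x_\vz\,\ty_\vz\ty_\vz^\T\quad(\vx\in\R^\Gamma),
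  \qquad\WW=\ker\Phi,\qquad\D_N=\{\vd_\vz:\vz\in\Gamma\},
\]
where $\vd_\vz$ is the orthogonal projection of $\ve_\vz$ on $\WW$. We have
$m-k^2\le\dim(\WW)\le m$ and $\|\vd_\vz\|\le1$. Moreover,
\[
  \vx^\T\vd_\vz=x_\vz\qquad\text{for all }\vx\in\WW,
\]
so that dot products with $\D_N$ can be read from the entries of $\vx$. The next
lemma relies on squares of linear forms, a device also used
in~\cite{Bangachev2026}.

\begin{lemma}
\label{lem:cmk}
Every unit vector $\vx\in\WW$ has at least $k$ entries larger than $N^{-C}$.
\end{lemma}

\begin{proof}
Let $\cS$ index the $k-1$ largest entries of $\vx$, and let $\eps$ be the
positive part of the $k$th largest. For any linear form $\ell$ on $\R^k$, the
equality $\Phi(\vx)=\zero$ gives $\sum_\vz x_\vz\ell(\ty_\vz)^2=0$. First let
$\ell(\vy)$ be the determinant of $\vy$ and the vectors $\ty_\vp$, $\vp\in\cS$.
It vanishes on $\cS$, and $\delta^{2k}\le\ell(\ty_\vz)^2\le C$ for
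$\vz\notin\cS$ by~\eqref{eq:perturb}. Since $x_\vz\le\eps$ outside $\cS$, we
obtain
\[
  \sum_{\vz\notin\cS}|x_\vz|\le C\eps m\delta^{-2k}.
\]
Next, complete $\cS$ to a basis with any other grid point, and let $\ell$ be the
coordinate form of a point $\vp\in\cS$. Cramer's rule gives
$|\ell(\ty_\vz)|\le C\delta^{-k}$, hence
$|x_\vp|\le C\delta^{-2k}\sum_{\vz\notin\cS}|x_\vz|$. Altogether
$1\le\|\vx\|_1\le C\eps m\delta^{-4k}$, which proves the claim.
\end{proof}

\subsection{Two technical results}
\label{subsec:tech}

We will often discard a set $\X\subset\Gamma$ of grid points, and work in
\[
  \WW_\X=\{\vx\in\WW:x_\vz=0\text{ for all }\vz\in\X\}.
\]
We also need an elementary count. If $R\ge1$ and $\mathbb{E}$ is an affine
subspace of $\R^r$ of dimension at most $e\le r$, then
\begin{equation}
\label{eq:count}
  \left|\{\vz\in\itv{-N}{N}^r:\operatorname{dist}(\vz,\mathbb{E})\le R\}\right|
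  \le CN^eR^{r-e}.
\end{equation}
This follows by bounding the total volume of the unit cubes centered at these
points.

Our first technical result says that once $k$ suitable entries are allowed to be
positive, any error in the equation $\Phi(\vx)=\zero$ can be corrected without
creating further positive entries.

\begin{lemma}
\label{lem:correct}
For every $\tau\in(0,1/2)$, there exist positive constants $K_0$, $c_0$ and $C_0$,
depending on $k$ and $\tau$, such that the following holds for large $N$. Let
$\cS=\{\vp_0,\dots,\vp_r\}\subset\Gamma$ and $\X\subset\Gamma\setminus\cS$.
Suppose that $\Mm=[\vp_1-\vp_0\ \cdots\ \vp_r-\vp_0]$ is invertible and
\[
  \vp_0\in[\tau N,(1-\tau)N]^r,\qquad\|\Mm^{-1}\|\le1/K_0,\qquad
  |\X|<c_0|\det\Mm|.
\]
Then, for every symmetric $\Bm\in\R^{k\times k}$, there is a vector
$\vx\in\R^\Gamma$ that vanishes on $\X$, is nonpositive outside $\cS$, and
satisfies $\Phi(\vx)=\Bm$ and $\|\vx\|_1\le C_0N^2\|\Bm\|$.
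\end{lemma}

\begin{proof}
For $\vt\in\R^r$, let $\Vm(\vt)=(1,\vt)(1,\vt)^\T$. Let $\cT$ consist of the
points $\pm\frac{\tau}{4}\ve_i$ and $\frac{\tau}{4}(\ve_i\pm\ve_j)$, $i<j$. We
claim that the matrices
\begin{equation}
\label{eq:model}
  \pm\Vm(\zero),\quad\pm\Vm(\ve_1),\ \dots,\ \pm\Vm(\ve_r),\qquad
  -\Vm(\vt)\quad(\vt\in\cT)
\end{equation}
positively span the symmetric matrices. A linear form that is nonpositive on all
of them defines a polynomial $\varphi$ of degree at most $2$ that vanishes at
$\zero,\ve_1,\dots,\ve_r$ and is nonnegative on $\cT$. It can be written as
$\varphi(\vt)=\sum_i\alpha_i(t_i^2-t_i)+\sum_{i<j}\beta_{ij}t_it_j$. The points
$\pm\frac{\tau}{4}\ve_i$ force $\alpha_i=0$, and the remaining points of $\cT$
then force $\beta_{ij}=0$. This proves the claim.

The convex hull of~\eqref{eq:model} thus contains a ball of some radius
$2\eps_0$ around the origin. If each matrix is moved by at most $\eps_0$, the
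convex hull still contains the ball of radius $\eps_0$. Any symmetric matrix
$\Bm'$ is then a nonnegative combination of the moved matrices, with total
weight at most $\|\Bm'\|/\eps_0$.

Let $\Tm$ be the matrix with columns
$\vy_{\vp_0},\vy_{\vp_1}-\vy_{\vp_0},\dots,\vy_{\vp_r}-\vy_{\vp_0}$. Taking
$K_0\ge1$, we have $\|\Tm^{-1}\|\le CN$ and
\[
  \Tm^{-1}\vy_\vz=(1,\vt(\vz)),\qquad\text{where }\vt(\vz)=\Mm^{-1}(\vz-\vp_0).
\]
Note that $\vt(\vp_0)=\zero$ and $\vt(\vp_i)=\ve_i$. Fix $\eps_1>0$ small in
terms of $k$ and $\tau$. For $\vt\in\cT$, the ellipsoid
$\{\vz\in\R^r:\|\vt(\vz)-\vt\|\le\eps_1\}$ lies in $[0,N]^r$, because
$\|\vz-\vp_0\|_\infty\le N\|\vt(\vz)\|_1\le\tau N$ on it. Its semi-axes are at
least $\eps_1K_0$, and we choose $K_0\ge\sqrt r/\eps_1$. Rounding to the nearest
integer point then maps the concentric ellipsoid of half the size into the
original one. The latter therefore contains at least $c_0|\det\Mm|$ grid points,
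where $c_0$ is the volume of a ball of radius $\eps_1/2$. One of these points,
say $\vz_\vt$, is not in $\X$.

By~\eqref{eq:perturb}, $\|\Tm^{-1}\ty_\vz-(1,\vt(\vz))\|\le CN^{-2}$. For small
$\eps_1$ and large $N$, the matrices $\Tm^{-1}\ty_\vz\ty_\vz^\T\Tm^{-\T}$ with
$\vz=\vp_0$, $\vz=\vp_i$ and $\vz=\vz_\vt$ are thus within $\eps_0$ of
$\Vm(\zero)$, $\Vm(\ve_i)$ and $\Vm(\vt)$, respectively. It remains to apply the
second paragraph to $\Bm'=\Tm^{-1}\Bm\Tm^{-\T}$, whose norm is at most
$CN^2\|\Bm\|$.
\end{proof}

\begin{corollary}
\label{cor:basis}
There is a constant $c_2=c_2(k)>0$ such that the following holds for large $N$.
If $|\X|\le c_2N^r$ and $\vz\in\Gamma\setminus\X$, then some vector of $\WW_\X$
has exactly $k$ positive entries, one of them at $\vz$. In particular, $\D_N$ is
a positive $k$-basis of $\WW$.
\end{corollary}

\begin{proof}
Take $\tau\le1/4$ small, then $c_2$ small. Let $\vp_1=\vz$. By~\eqref{eq:count},
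we can choose a grid point $\vp_0\in[N/4,3N/4]^r$, then grid points
$\vp_2,\dots,\vp_r$, all outside $\X$ and each at distance at least $\tau N$ from
the affine hull of the points already chosen. Then $|\det\Mm|\ge(\tau N)^r$ and
$\|\Mm^{-1}\|\le C\tau^{-r}/N$, so Lemma~\ref{lem:correct} applies. Pick a grid
point $\vw\notin\cS\cup\X$, and let $\vx$ be given by that lemma for
$\Bm=\ty_\vw\ty_\vw^\T$. The vector $\vx-\ve_\vw\in\WW_\X$ is nonzero, and is
nonpositive outside $\cS$. By Lemma~\ref{lem:cmk}, it is positive on all of
$\cS$.

For $\X=\emptyset$, this shows that $\vd_\vz\ne\zero$ and that the second
condition of Definition~\ref{def:pkss} holds. The first one is given by
Lemma~\ref{lem:cmk}.
\end{proof}

Our second technical result concerns third differences. For a function $f$ on
$\Gamma$ and $\vz\in\Gamma$, let $\cH(\vz)=\{\vh\in\Z^r:\vz+3\vh\in\Gamma\}$ and
\begin{align*}
  \Delta_\vh f(\vz)&=f(\vz)-3f(\vz+\vh)+3f(\vz+2\vh)-f(\vz+3\vh),\\
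  \omega_f(\vz)&=\frac{1}{|\cH(\vz)|}\sum_{\vh\in\cH(\vz)}|\Delta_\vh f(\vz)|.
\end{align*}
For large $N$, we have $(N/4)^r\le|\cH(\vz)|\le m$. Fr\'echet~\cite{Frechet1909}
characterized polynomials by the vanishing of such differences, and
Whitney~\cite{Whitney1957} proved a stable version of this fact. We need a
discrete variant that allows for exceptional points. Its proof borrows the idea
of self-correction from low-degree testing~\cite{RubinfeldSudan1996}.

\begin{lemma}
\label{lem:frechet}
For every $\eps>0$, there exists $\eta\in(0,1)$ such that the following holds for
large $N$. Let $f:\Gamma\to[-1,1]$ and $\X\subset\Gamma$ satisfy
$|\X|\le\eta N^r$ and $\omega_f\le\eta$ outside $\X$. Then there is a polynomial
$P$ of degree at most $2$, bounded by $7$ in absolute value on $[0,1]^r$, such
that $|f(\vz)-P(\vz/N)|\le\eps$ for all $\vz\in\Gamma\setminus\X$.
\end{lemma}

\begin{proof}
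If not, there is a sequence of counterexamples $(N,\eta,f,\X)$ with $N\to\infty$
and $\eta\to0$. For each of them, define
\[
  g(\vz)=\frac{1}{|\cH(\vz)|}\sum_{\vh\in\cH(\vz)}
  \big(3f(\vz+\vh)-3f(\vz+2\vh)+f(\vz+3\vh)\big).
\]
Then $|g|\le7$ and $|f-g|\le\omega_f$. Since $\omega_f\le8$, we have
$\sum_\vz\omega_f(\vz)\le9\eta m$. For each $i\in\itv{0}{3}$, a given grid point
equals $\vz+i\vh$ for at most $m$ pairs $(\vz,\vh)$. Comparing $g$ with $f$, we
obtain
\begin{equation}
\label{eq:smallavg}
  \sum_{\vz\in\Gamma}\sum_{\vh\in\cH(\vz)}|\Delta_\vh g(\vz)|
  \le9m\sum_{\vz\in\Gamma}\omega_f(\vz)=o(N^{2r}).
\end{equation}

For $i\in\itv{1}{3}$, the set $\vz+i\cH(\vz)$ is the intersection of the coset
$\vz+i\Z^r$ with the box $(1-\frac i3)\vz+\frac i3[0,N]^r$. If
$\vz\equiv\vz'$ modulo $6$, the cosets of $\vz$ and $\vz'$ coincide, and the two
sets differ in at most $C\|\vz-\vz'\|N^{r-1}$ points. Hence
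$|g(\vz)-g(\vz')|\le C\|\vz-\vz'\|/N$. For each residue class
$\rho\in(\Z/6\Z)^r$, we can therefore extend the map $\vz/N\mapsto g(\vz)$,
$\vz\in\rho$, to a $C$-Lipschitz function from $[0,1]^r$ to $[-7,7]$. Along a
subsequence, these extensions converge uniformly to continuous functions
$P_\rho$.

For all classes $\rho,\rho'$ and all $\vs,\vt$ with $\vs,\vs+3\vt\in[0,1]^r$, we
have
\begin{equation}
\label{eq:limit}
  P_\rho(\vs)-3P_{\rho+\rho'}(\vs+\vt)+3P_{\rho+2\rho'}(\vs+2\vt)
  -P_{\rho+3\rho'}(\vs+3\vt)=0.
\end{equation}
Otherwise, the left-hand side would be bounded away from zero on a nonempty open
set of such pairs $(\vs,\vt)$. This set contains on the order of $N^{2r}$ pairs
$(\vz/N,\vh/N)$ with $\vz\in\rho$ and $\vh\in\rho'$, which
contradicts~\eqref{eq:smallavg}.

Taking $\vt=\zero$ in~\eqref{eq:limit} shows that the periodic sequence
$i\mapsto P_{\rho+i\rho'}(\vs)$ has zero third differences. It is thus constant,
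and all the $P_\rho$ are equal to one function $P$. By~\eqref{eq:limit}, on every
segment of the cube $P$ agrees with a polynomial of degree at most $2$ at the
dyadic points, hence everywhere. Interpolating in one variable at a time shows
that $P$ is a polynomial. Its degree is at most $2$, since this holds on every
segment. Finally, $|f(\vz)-P(\vz/N)|\le\eta+o(1)$ uniformly outside $\X$ along
the subsequence, a contradiction.
\end{proof}

\subsection{Bounding the cosine measure of an upgrade}
\label{subsec:proof}

We view the elements of $\R^\Gamma$ both as vectors and as functions, and write
$\langle f,\vx\rangle=\sum_\vz f(\vz)x_\vz$. For $\X\subset\Gamma$, consider the
seminorm
\begin{equation}
\label{eq:seminorm}
  \|f\|_\X=\max_{\substack{\vx\in\WW_\X\\\|\vx\|_1\le1}}\langle f,\vx\rangle
  =\min_{\Qm=\Qm^\T}\ \max_{\vz\in\Gamma\setminus\X}
  \left|f(\vz)-\ty_\vz^\T\Qm\ty_\vz\right|,
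\end{equation}
where the second equality is linear programming duality. This seminorm is at most
$\|f\|$, and it can only decrease when $\X$ grows. The next proposition is the
alternative announced at the beginning of this section.

\begin{proposition}
\label{prop:alt}
Let $1\le a\le k/4$. There exist positive constants $c_1$ and $C_1$, depending
on $k$ and $a$, such that the following holds for large $N$. Let
$|\X|\le c_1N^{r-2a+1}$, and let $\FF\subset\R^\Gamma$ be a subspace of dimension
$b\in\itv{1}{a}$ on which $\|\cdot\|_\X$ is a norm. Then at least one of the
following statements is true.
\begin{enumerate}[(i)]
\item Some nonzero $\vx\in\WW_\X$ with at most $k$ positive entries is orthogonal
to $\FF$.
\item There exist $\X'\supset\X$ with $|\X'|\le|\X|+C_1N^{2a-2}$ and a nonzero
$f\in\FF$ such that $\|f\|_{\X'}\le\frac{1}{6a}\|f\|_\X$.
\end{enumerate}
\end{proposition}

\begin{proof}
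We first fix the constants. Let $\eta$ be given by Lemma~\ref{lem:frechet} for
$\eps=1/(12a^2)$, and set
\[
  \xi=\frac{\eta}{8a},\qquad J=\lceil16/\xi\rceil^a,\qquad\beta=\frac{\eta}{32J}.
\]
Choose $\tau\in(0,1/8)$ small in terms of $k$ and $\beta$, and let $K_0,c_0,C_0$
be given by Lemma~\ref{lem:correct}. Then choose $K_1\ge1$ large in terms of all
these constants, and $K_2$ large in terms of $K_1$. Finally, set
$c_1=c_0\tau^r/2$ and $C_1=JK_2$. None of these constants depends on $N$, $\X$ or
$\FF$.

\medskip\noindent\emph{Step 1: coloring the third differences.}
By Auerbach's lemma, $\FF$ has a basis $f_1,\dots,f_b$ such that $\|f_i\|_\X=1$
and $\|\sum_i\theta_if_i\|_\X\ge\|\vth\|_\infty$ for all $\vth\in\R^b$.
Subtracting a function $\vz\mapsto\ty_\vz^\T\Qm\ty_\vz$ from $f_i$, or changing
its values on $\X$, does not alter $\langle f_i,\vx\rangle$ for $\vx\in\WW_\X$.
These operations therefore affect neither (i) nor (ii). By~\eqref{eq:seminorm},
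we may thus assume that $F=(f_1,\dots,f_b)$ maps $\Gamma$ to $[-1,1]^b$.

Partition $[-8,8]^b$ into at most $J$ cubes of side at most $\xi$. The
\emph{color} of a pair $(\vz,\vh)$, with $\vh\in\cH(\vz)$, is the center of the
cube that contains $\Delta_\vh F(\vz)$. A color is \emph{frequent at $\vz$} if it
is the color of $(\vz,\vh)$ for at least $\beta|\cH(\vz)|$ values of $\vh$. It is
\emph{popular} if it is frequent at $K_2N^{2a-2}$ or more points of
$\Gamma\setminus\X$.

\medskip\noindent\emph{Step 2: the case where popular colors are close to a
hyperplane.}
Suppose that some $\vth$ with $\|\vth\|_1=1$ satisfies $|\vth^\T\vv|\le\eta/2$ for
every popular color $\vv$. Let $f=\vth^\T F$, so that $|f|\le1$ and
$\|f\|_\X\ge1/a$. Let $\X'$ be obtained by adding to $\X$ every point at which
some unpopular color is frequent. Then $|\X'|\le|\X|+C_1N^{2a-2}$, which is at
most $\eta N^r$ for large $N$.

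At a point $\vz\notin\X'$, the colors that are not frequent account for a
proportion at most $J\beta$ of $\cH(\vz)$, and all other colors are popular.
Therefore
\[
  \omega_f(\vz)\le\frac{\eta}{2}+\xi+8J\beta\le\eta.
\]
Lemma~\ref{lem:frechet} provides a polynomial $P$, which we write as
$P(\vz/N)=\vy_\vz^\T\Qm\vy_\vz$ with $\|\Qm\|\le C$. Using~\eqref{eq:perturb}
and~\eqref{eq:seminorm}, we get for large $N$
\[
  \|f\|_{\X'}\le\frac{1}{12a^2}+CN^{-3}\le\frac{1}{6a^2}\le\frac{\|f\|_\X}{6a}.
\]
Thus (ii) holds.

In the rest of the proof, we assume that there is no such $\vth$, and we
prove (i). The popular colors now span $\R^b$. Choose $b$ of them,
$\vv_1,\dots,\vv_b$, whose determinant has the largest absolute value. Every
popular color has coordinates in $[-1,1]$ in this basis, hence
\begin{equation}
\label{eq:spread}
  \max_{i\in\itv{1}{b}}|\vth^\T\vv_i|\ge\frac{\eta}{2a}\|\vth\|_1=4\xi\|\vth\|_1
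  \qquad\text{for all }\vth\in\R^b.
\end{equation}

\medskip\noindent\emph{Step 3: choosing independent progressions.}
To each of the $2b$ labels $(i,\sigma)\in\itv{1}{b}\times\{-1,1\}$, we assign a
point of $\Gamma\setminus\X$ at which $\vv_i$ is frequent. We proceed as in QR
factorization with column pivoting~\cite{BusingerGolub1965}. The first label and
its point $\vq_1$ are arbitrary. Once $\vq_1,\dots,\vq_{j-1}$ are chosen, we
select, among all unused labels and all their admissible points, a point $\vq_j$
that is farthest from the affine hull of $\vq_1,\dots,\vq_{j-1}$. We denote its
label by $(i_j,\sigma_j)$. The affine hull has dimension at most $2a-2$, and each
label has at least $K_2N^{2a-2}$ admissible points. By~\eqref{eq:count} and the
choice of $K_2$, the selected distance is always at least $K_1$.

We now build a list of $r$ vectors, starting with
$\vq_2-\vq_1,\dots,\vq_{2b}-\vq_1$. For $j=1,\dots,2b$, we append a vector
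$\vh_j\in\cH(\vq_j)$ such that
\begin{itemize}
\item the pair $(\vq_j,\vh_j)$ has color $\vv_{i_j}$;
\item none of $\vq_j+\vh_j$, $\vq_j+2\vh_j$, $\vq_j+3\vh_j$ lies in $\X$;
\item $\vq_j+3\vh_j\in[3\tau N,(1-3\tau)N]^r$;
\item $\vh_j$ is at distance at least $\tau N$ from the span of the current list.
\end{itemize}
At least $\beta(N/4)^r$ vectors satisfy the first condition. The current list has
at most $4b-2\le r-1$ elements, because $k\ge4a$. By~\eqref{eq:count}, the other
conditions exclude at most $3|\X|+C\tau N^r$ vectors. Since $|\X|\le c_1N^{r-1}$
and $\tau$ is small, $\vh_j$ exists for large $N$. In the same way, we append
$k-4b$ vectors $\vw_l-\vq_1$ with $\vw_l\in\Gamma\setminus\X$, each at distance at
least $\tau N$ from the span of the current list.

Let $\Gm\in\R^{r\times r}$ have the vectors of the list as columns. Write the
triangular factor of its QR factorization as
\[
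  \begin{bmatrix}\Rm_{11}&\Rm_{12}\\\zero&\Rm_{22}\end{bmatrix},
\]
with a positive diagonal and $\Rm_{11}$ of order $2b-1$. The diagonal entries of
$\Rm_{11}$ are at least $K_1$. By the pivoting rule, each of them is the largest
entry in absolute value in its row of $\Rm_{11}$. Hence $\Rm_{11}$ is its diagonal
times a unit triangular matrix with entries in $[-1,1]$, and
$\|\Rm_{11}^{-1}\|\le C/K_1$. All entries of $\Rm_{12}$ and $\Rm_{22}$ are bounded
by $CN$, and the diagonal entries of $\Rm_{22}$ are at least $\tau N$. Hence
$\|\Rm_{22}^{-1}\|\le C\tau^{-r}/N$. Block inversion gives, for $N\ge K_1$,
\begin{equation}
\label{eq:cond}
  \|\Gm^{-1}\|\le\frac{C\tau^{-r}}{K_1},\qquad
  |\det\Gm|\ge(\tau N)^{r-2b+1}\ge\tau^rN^{r-2a+1}.
\end{equation}

\medskip\noindent\emph{Step 4: building the vector.}
For $j\in\itv{1}{2b}$, let
\[
  \vx^{(j)}=\sigma_j\left(\ve_{\vq_j}-3\ve_{\vq_j+\vh_j}+3\ve_{\vq_j+2\vh_j}
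  -\ve_{\vq_j+3\vh_j}\right).
\]
This vector has two positive and two negative entries. Let $\cS$ consist of the
points that carry the positive entries of all the $\vx^{(j)}$, together with the
points $\vw_l$. Exactly one of $\vq_1+\vh_1$ and $\vq_1+2\vh_1$ carries a positive
entry of $\vx^{(1)}$, and we call it $\vp_0$. The third condition on $\vh_1$
implies that $\vp_0\in[\tau N,(1-\tau)N]^r$.

The differences between the other $k-1$ listed points and $\vp_0$ form a matrix
$\Mm=\Gm\Um$, where $\Um$ has bounded integer entries. These differences span
every $\vh_j$, hence also every $\vq_j-\vq_1$ and $\vw_l-\vq_1$. So $\Um$ is
invertible, with $|\det\Um|\ge1$ and $\|\Um^{-1}\|\le C$. In particular, $\cS$
consists of $k$ affinely independent points, none of which lies in $\X$.
By~\eqref{eq:cond} and the choice of $K_1$ and $c_1$, all assumptions of
Lemma~\ref{lem:correct} are met.

The entries of $\vy_\vz\vy_\vz^\T$ are polynomials of degree at most $2$ in $\vz$,
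so $\sum_\vz x^{(j)}_\vz\vy_\vz\vy_\vz^\T=\zero$. By~\eqref{eq:perturb}, it follows
that $\|\Phi(\vx^{(j)})\|\le CN^{-3}$. Apply Lemma~\ref{lem:correct} with
$\Bm=-\Phi(\vx^{(j)})$, and add the resulting vector to $\vx^{(j)}$. We obtain
$\hat\vx^{(j)}\in\WW_\X$, nonpositive outside $\cS$, with
$\|\hat\vx^{(j)}-\vx^{(j)}\|_1\le CC_0/N\le\xi$ for large $N$. Moreover,
$\hat\vx^{(j)}$ has a negative entry outside $\cS$. Indeed, $\cS$ does not contain
three collinear points, so the negative entries of $\vx^{(j)}$ lie outside $\cS$,
where the correction is nonpositive.

Since $\langle F,\vx^{(j)}\rangle=\sigma_j\Delta_{\vh_j}F(\vq_j)$ and $F$ takes
values in $[-1,1]^b$, we have
\[
  \left\|\langle F,\hat\vx^{(j)}\rangle-\sigma_j\vv_{i_j}\right\|_\infty\le2\xi.
\]
Every label occurs once, so~\eqref{eq:spread} shows that the $2b$ vectors
$\langle F,\hat\vx^{(j)}\rangle$ positively span $\R^b$. Some convex combination
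$\vx$ of the $\hat\vx^{(j)}$ therefore satisfies $\langle F,\vx\rangle=\zero$. This
vector lies in $\WW_\X$, is nonpositive outside $\cS$, and has a negative entry
there. Thus (i) holds.
\end{proof}

We now iterate Proposition~\ref{prop:alt}, measuring progress by the volume of the
unit ball of $\|\cdot\|_\X$ in $\FF$.

\begin{proposition}
\label{prop:iter}
Let $1\le a\le k/4$, and set
\[
  L=\left\lfloor\frac{c_1}{aC_1}N^{k-4a+2}\right\rfloor,\qquad\eps=2^{-L/a}.
\]
For large $N$ and every subspace $\FF\subset\R^\Gamma$ of dimension at most $a$,
there is a vector $\vx\in\WW$ with at most $k$ positive entries such that
$\|\vx\|_1=1$ and $|\langle f,\vx\rangle|\le a\eps\|f\|$ for all $f\in\FF$.
\end{proposition}

\begin{proof}
Let $\Lambda=LC_1N^{2a-2}$, so that $a\Lambda\le c_1N^{r-2a+1}$. We prove the
following statement by induction on $b\in\itv{0}{a}$. \emph{If $\dim(\FF)=b$ and
$|\X|\le(a-b)\Lambda$, then some $\vx\in\WW_\X$ with at most $k$ positive entries
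satisfies $\|\vx\|_1=1$ and $|\langle f,\vx\rangle|\le b\eps\|f\|$ for all
$f\in\FF$.} The proposition follows by taking $\X=\emptyset$.

For $b=0$, the statement follows from Corollary~\ref{cor:basis}. Let $b\ge1$ and
$\X_0=\X$. Given $\X_i$ with $i\le L$, we stop if
\begin{equation}
\label{eq:stop}
  \text{some }f_0\in\FF\text{ satisfies }\|f_0\|=1\text{ and }
  \|f_0\|_{\X_i}\le\eps.
\end{equation}
If~\eqref{eq:stop} fails and $i<L$, then $\|\cdot\|_{\X_i}$ is a norm on $\FF$, and
we apply Proposition~\ref{prop:alt}. In case (i), the statement is proved. In
case (ii), we set $\X_{i+1}=\X'$ and continue. All these sets have at most
$(a-b+1)\Lambda\le a\Lambda$ elements, so the size condition of the proposition is
always met.

Let $\mathbb{K}_i=\{f\in\FF:\|f\|_{\X_i}\le1\}$. In case (ii), there is an $f$ with
$\|f\|_{\X_i}=1$ and $\|f\|_{\X_{i+1}}\le1/(6a)$. The four sets
\[
  \left(1-\tfrac{1}{2a}\right)\mathbb{K}_i+tf,\qquad t\in\{-3,-1,1,3\},
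\]
are then pairwise disjoint and contained in $\mathbb{K}_{i+1}$. As
$(1-\frac{1}{2a})^b\ge\frac12$, the volume of $\mathbb{K}_{i+1}$ is at least twice
that of $\mathbb{K}_i$. Now $\mathbb{K}_0$ contains the Euclidean unit ball of
$\FF$. If we reached $\X_L$ and~\eqref{eq:stop} failed there, $\mathbb{K}_L$ would
be a compact subset of the open Euclidean ball of radius $1/\eps$. This would give
$2^L<\eps^{-b}\le2^L$, which is absurd.

We may thus assume that~\eqref{eq:stop} holds for some $i\le L$. Apply the
induction hypothesis to $\X_i$ and the orthogonal complement of $f_0$ in $\FF$. The
resulting vector $\vx\in\WW_{\X_i}\subset\WW_\X$ also satisfies
$|\langle f_0,\vx\rangle|\le\eps$. Splitting $f\in\FF$ along $f_0$ and its
complement gives $|\langle f,\vx\rangle|\le\eps\|f\|+(b-1)\eps\|f\|$, as required.
\end{proof}

It only remains to pass from $\WW$ to an arbitrary large dimension.

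\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N$ be the largest integer such that $m=(N+1)^r\le n$. Then $N\sim n^{1/r}$ and
$n-\dim(\WW)=o(n)$. Identify $\WW$ isometrically with a subspace of $\R^n$, and fix
an orthonormal basis of its orthogonal complement. Let $\D$ consist of $\D_N$
together with $k$ copies of each of these basis vectors and of their negatives. For
large $n$, we have $|\D|\le2n$.

A unit vector of $\R^n$ has either a projection of norm at least $1/\sqrt2$ on
$\WW$, or a coordinate of absolute value at least $1/\sqrt{2n}$ in the chosen
basis. Lemma~\ref{lem:cmk} thus gives $\cmk{\D}{k}\ge n^{-C}$. Each added basis
vector, or its negative, has a positive dot product only with its own $k$ copies.
Together with Corollary~\ref{cor:basis}, this shows that $\D$ is a positive
$k$-basis.

Let $\A$ be a family of at most $a$ vectors, which we may take to be unit vectors.
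Apply Proposition~\ref{prop:iter} to the span of their projections on $\WW$, and let
$\vu=\vx/\|\vx\|$. At most $k$ elements of $\D$ have a positive dot product with
$\vu$. Since $\|\vx\|\ge m^{-1/2}$, we also have
\begin{equation}
\label{eq:final}
  |\vu^\T\va|\le a\sqrt n\,2^{-L/a}\qquad\text{for all }\va\in\A.
\end{equation}
Hence $\cmk{\D\cup\A}{k+1}\le a\sqrt n\,2^{-L/a}$. Finally, $L$ is of order
$N^{k-4a+2}\sim n^{\gamma}$ with $\gamma>0$, which absorbs the factor $a\sqrt n$. As
$a$ takes finitely many values for a given $k$, all constants can be chosen to
depend on $k$ only.
\end{proof}

Combining our results determines the order of the polynomial upgrade number.

\begin{corollary}
\label{cor:alpha}
For every $k\ge1$, we have $k/4<\alpha(k)\le2k$.
\end{corollary}

\begin{proof}
Since $4n\le n^3$, the upper bound follows from Theorem~\ref{thm:poly}.
Lemma~\ref{lem:minsize} gives $\alpha(k)\ge2$, which proves the lower bound for
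$k<4$. For $k\ge4$, apply Theorem~\ref{thm:main} with $a=\lfloor k/4\rfloor$ and let
$n$ tend to infinity.
\end{proof}

\begin{remark}
For fixed $k\ge8$, let $\D$ be the positive $k$-basis of Theorem~\ref{thm:main}.
Theorems~\ref{thm:two} and~\ref{thm:main} show that its best upgrade with two
vectors satisfies
\[
  \exp(-Cn\log n)\le\sup_{\vp,\vq}\ \cmk{\D\cup\{\vp,\vq\}}{k+1}
  \le\exp\left(-c\,n^{1-5/(k-1)}\right).
\]
The rapid decay in Theorem~\ref{thm:two} is thus a feature of the problem, and not
only of that construction. Moreover, by~\eqref{eq:final}, projecting the added unit
vectors on $\vu^\perp$ moves them by at most $\exp(-cn^\gamma)$ and destroys the
upgrade. Every upgrade of $\D$ with at most $k/4$ vectors is therefore extremely
sensitive to errors, even if $\D$ itself is known exactly.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
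\section{Conclusion}
\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have studied the cost of one more level of resilience for a given positive
$k$-spanning set. If only the positive $(k+1)$-spanning property matters, the
worst-case cost is two vectors. If the $(k+1)$-cosine measure must stay
polynomially related to the $k$-cosine measure and the dimension, the cost is of
order $k$, and is still independent of $n$. With at most $k/4$ vectors, the loss
can be exponential in a power of $n$, even for a positive $k$-basis with at most
$2n$ elements.

Several questions remain. We have determined $\alpha(k)$ only up to a factor of
$8$, and our results do not say whether two vectors give a polynomial guarantee
when $2\le k\le7$. We also do not know whether the exponent $\gamma$ in
Theorem~\ref{thm:main} can be replaced by $1$. Finally, our hard examples have a
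$k$-cosine measure that is only guaranteed to be inverse polynomial. For
derivative-free optimization, it would be useful to know whether families with a
$k$-cosine measure of order $1/\sqrt n$ are easier to upgrade.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
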